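# ADAPTIVE SAMPLING CAN REMOVE THE DIMENSION FROM THE ESTIMATION RATE OF GAUSSIAN PROCESS LENGTH SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian process metamodel with $d$ inputs has $d$ length scales, which must be estimated from $N$ simulation runs on a single response surface. We determine how much can be gained by choosing these runs adaptively. Suppose that the correlation is a product of Gaussian, Matérn or power exponential factors, the length scales are comparable to the width of the feasible box, and the noise level is bounded and at least an inverse power of $d$. For $N$ between a large multiple of $d$ and any fixed power of $d$, we show that the minimax mean squared error per log length scale is of order $d/N$ over fixed designs, up to a factor $\log^2 d$. Over adaptive designs it is exactly of order $1/N$. Two batches suffice: the first finds extreme responses, and the second matches conditional moments around them. The lower bound for fixed designs follows from an inequality for quantum relative entropy. For smooth correlations with length scales $\sqrt d$ times the width of the box, the gap persists under small noise and disappears under constant noise.

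## 1 INTRODUCTION

Gaussian process (GP) metamodels are widely used to approximate and optimize expensive deterministic and stochastic simulations (Jones et al. 1998, Ankenman et al. 2010). Before such a metamodel can guide a search, its hyperparameters must be estimated from the simulation itself. With $d$ decision variables, most of the hyperparameters are the $d$ length scales of the correlation function. The usual practice is to run a Latin hypercube design of about $10d$ points (Loeppky et al. 2009) and compute the maximum likelihood estimator (MLE).

Song and Dong (2018) depart from this practice for the nearest-neighbor Gaussian Markov random field (GMRF) of Salemi et al. (2019). They simulate stencils around a few centers, with $O(d)$ points per stencil in their slim version, and match conditional moments. In their experiments this is more accurate at small budgets than a Latin hypercube with MLE. Their centers are chosen before any output is seen. A conditional moment condition, however, holds whatever values the conditioning variables take, which suggests choosing the centers for their values.

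Fixed designs for covariance estimation have been constructed numerically by Zhu and Stein (2005), Zimmerman (2006), Zhang et al. (2021) and Hvarfner et al. (2025), who find space-filling designs poorly suited to the task. Tang et al. (2026) relate the Fisher information of a given high-dimensional design to its pairwise distances and show that the length scales can be weakly identified. Krause and Guestrin (2007) and Hvarfner et al. (2023) propose sequential rules for learning hyperparameters. Müller-Gronbach and Ritter (1998) prove that two-stage designs beat fixed ones for predicting a univariate process of unknown local smoothness. We know of no earlier result that gives the best attainable accuracy in high dimension over all fixed designs or over all adaptive designs. *This paper asks how many runs are needed to learn all $d$ length scales, and whether searching the response surface first reduces that number.*

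We answer these questions for the product correlations that are standard in computer experiments (Santner et al. 2003). This class includes the squared exponential kernel, but not the nearest-neighbor GMRF itself. Let the length scales be comparable to the width of the box, and let the noise level lie between an inverse power of $d$ and a constant. Then two batches with $O(d)$ runs in total estimate the log length scales with root mean squared error $d^{-1/2}$. Every fixed design, with any estimator, needs at least of order $d^2/\log^2 d$ runs for the same accuracy. More generally, for polynomial budgets $N$ above a large multiple of $d$, the adaptive minimax risk is of order $1/N$, while the fixed-design risk is of order $d/N$ up to logarithms.

The estimators combine familiar ideas. The first batch is a two-level ascent step in the manner of Box and Wilson (1951). That such steps make large and predictable progress on a high-dimensional GP is known; see Benning and Döring (2024). The second batch uses the fact that a GP near a high value resembles its own correlation function (Kac and Slepian 1959, Adler and Taylor 2007). The lower bound for fixed designs adapts the entropy argument of Nayak (1999) for quantum random access codes. It shows that one run of any fixed design carries only a polylogarithmic amount of Fisher information, summed over all $d$ length scales.

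Section 2 defines the model and the risk. Section 3 constructs a fixed-design estimator and a two-batch estimator. Section 4 proves the lower bounds and the main theorem, and Section 5 treats long length scales.

## 2 PARAMETERIZATION OF THE GAUSSIAN PROCESS

Let the response surface be a realization of a GP $\mathbb Y$ on $\mathscr X=[-h,h]^d$ with constant mean $\beta$ and covariance $\tau^2k_\theta$, where

$$k_\theta(x,x')=\prod_{\ell=1}^d\kappa\big(\theta_\ell(x_\ell-x'_\ell)\big),\qquad \theta\in[1/A,A]^d .$$

The length scales are $1/\theta_\ell$. The constant $A>1$ and the function $\kappa$ are known.

**Assumption 1** For some random variable $V\in(0,\infty)$, $\kappa(t)=\mathrm E\exp(-Vt^2/2)$. Moreover, $\liminf_{t\downarrow0}t|\kappa'(t)|/(1-\kappa(t))>0$.

The Gaussian, Matérn and power exponential correlations satisfy Assumption 1. We call $\kappa$ *smooth* if $\mathrm EV^2<\infty$. This holds for the Gaussian correlation and for Matérn correlations with smoothness above 2. Throughout, either $h=1$, or $\kappa$ is smooth and $d^{-1/2}\le h\le1$. A small $h$ means that the length scales are long relative to the box.

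Run $t$ returns $Y_t=\mathbb Y(x_t)+\tau\sigma\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables and $\sigma$ is known. Points may be repeated. A *fixed* design selects all points in advance, possibly at random. An *adaptive* design may select $x_t$ using the earlier outputs. The minimax risks $R_{\rm fix}(N)$ and $R_{\rm ad}(N)$ are the infima of

$$\sup_{\theta,\beta,\tau}\ \frac1d\sum_{\ell=1}^d\mathrm E\big(\log\widehat\theta_\ell-\log\theta_\ell\big)^2$$

over all estimators and all designs of the respective type with at most $N$ runs.

Fix an integer $p\ge2$. We consider $N\le d^p$, $0\le\sigma\le A$ and sufficiently large $d$. The threshold for $d$, the positive constants $c,C,C_0$, and the constants implicit in $\asymp$ depend only on $A$, $p$ and $\kappa$.

We use three elementary facts. First, let $\xi_\ell\sim\mathrm N(0,1)$ and let $V_\ell$ be copies of $V$, all independent. Then

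$$k_\theta(x,x')=\mathrm E\,e^{\mathrm i\,\omega^\top(x-x')},\qquad \omega_\ell=\theta_\ell\sqrt{V_\ell}\,\xi_\ell. \tag{1}$$

If $\kappa$ is smooth, then $\mathrm E(\omega^\top v)^4\le C\|v\|^4$ for every vector $v$.

Second, put $\gamma=-\log\kappa$. We have $0<t|\kappa'(t)|\le2(1-\kappa(t))$ for $t>0$, so Assumption 1 gives $t\gamma'(t)\asymp\gamma(t)$ on $(0,2A]$. Hence $\gamma(\theta_\ell t)\asymp\gamma(t)$ for $0<t\le2$, and for smooth $\kappa$ both are of order $t^2$. To *invert* an estimate $\widehat\gamma$ of $\gamma(\theta_\ell t)$ means to clip it to $[\gamma(t/A),\gamma(At)]$ and solve for $\widehat\theta_\ell$. By the mean value theorem,

$$|\log\widehat\theta_\ell-\log\theta_\ell|\le C\min\big\{1,\ |\widehat\gamma-\gamma(\theta_\ell t)|/\gamma(t)\big\}. \tag{2}$$

Third, write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean or spectral norm. For positive semidefinite $M$ and $M'$, the Schur product theorem applied to $\|M\|I-M$ and $M'$ gives

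$$\|M\circ M'\|\le\|M\|\max_iM'_{ii}. \tag{3}$$

## 3 MOMENT ESTIMATORS OF THE LENGTH SCALES

We first extract many weakly dependent copies of the GP from its single realization. We then apply two estimators to these copies: the *cluster estimator*, which uses a fixed design, and the *peak estimator*, which uses two batches.

Split the coordinates into two nearly equal halves. We describe how to estimate $\theta_\ell$ for $\ell$ in one half, $T$. The same procedure is run in parallel with the halves exchanged.

### 3.1 Weakly Dependent Copies

Let $\delta\in(0,1]$ be a small constant, to be fixed in Lemma 3, and define the level $s$ by $\gamma(2s)=\delta/d$. For small $\delta$ and large $d$ we have $s\le h$. If the coordinates in a set $B$ take the values $sz$ with $z\in\{\pm1\}^B$, their factor in $k_\theta$ is

$$k_B(z,z')=\exp\Big(-\bar w+\sum_{j\in B}w_jz_jz'_j\Big),\qquad w_j=\tfrac12\gamma(2s\theta_j)\asymp\frac\delta d,\qquad \bar w=\sum_{j\in B}w_j. \tag{4}$$

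Let $b$ be the largest power of two with $(p+1)b\le\lfloor d/2\rfloor$, so that $b\asymp d$. Choose disjoint blocks $B_0,\dots,B_p$ of $b$ coordinates outside $T$, and hold all other coordinates outside $T$ at zero. Let $H$ be a $b\times b$ Hadamard matrix with rows $H_1,\dots,H_b$. For $i=(i_1,\dots,i_p)\in\{1,\dots,b\}^p$ and a setting $u$ of the coordinates in $B_0\cup T$, define

$$Z_i(u)=\mu^{-1/2}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,\mathbb Y\big(u,\ s\epsilon_1H_{i_1},\dots,s\epsilon_pH_{i_p}\big).$$

The last $p$ arguments are the settings of $B_1,\dots,B_p$, and $\mu$ normalizes the variance to one.

**Lemma 1.** *The fields $Z_i$ are centered, $\mu\asymp\tau^2\delta^p$ does not depend on $i$ or $u$, and*
$$\mathrm{Cov}\big(Z_i(u),Z_{i'}(u')\big)=M_{ii'}\,k_\theta(u,u'),$$
*where $M$ is a correlation matrix with $\|M\|\le C$. The constants do not depend on $\delta$.*

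*Proof.* The contrasts cancel $\beta$. For one block, put $G=H\,\mathrm{diag}(w)H^\top/\bar w$. This is a correlation matrix with eigenvalues $bw_j/\bar w\le C$. By (4), the block contributes to the covariance the matrix

$$\big(2k_B(H_j,H_{j'})-2k_B(H_j,-H_{j'})\big)_{j,j'}=4e^{-\bar w}\sum_{n\ \rm odd}\frac{\bar w^n}{n!}\,G^{\circ n}.$$

Its diagonal entries all equal $2(1-e^{-2\bar w})\asymp\delta$. After division by this number it is a convex combination of the entrywise powers $G^{\circ n}$, each of norm at most $\|G\|$ by (3). The matrix $M$ is the Kronecker product of $p$ such normalized matrices. □

A *measurement* $\widehat Z_i(u)$ replaces each value of $\mathbb Y$ in $Z_i(u)$ by the average of $r$ new runs. We take the constant $r=r(\delta)$ large enough that the error variance $2^p\tau^2\sigma^2/(r\mu)$ is at most $\delta^3\min\{1,\sigma^2\}$. Both estimators use only signs and ratios, so $\mu$ need not be known.

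Each estimator makes $O(d)$ measurements of each of $m$ copies, and so uses at most $C_0md$ runs. Given $C_0d\le N\le d^p$, we take $m=\lfloor N/(C_0d)\rfloor$. This is at most $b^p$ for large $d$, so enough copies exist. We label them $i=1,\dots,m$.

The designs use only the five levels $0,\pm s,\pm h$. All our minimax bounds therefore also hold for a discrete feasible set in $\mathscr X$ that contains this grid.

### 3.2 Cluster Estimator

Hold $B_0$ at zero. For each copy $i$, draw independent uniform vectors $z_{i1},\dots,z_{id}\in\{\pm1\}^T$, and let $\widehat Z_{it}$ be a measurement of $Z_i$ at $sz_{it}$. With the convention $z_{it0}=1$, put

$$U_\ell=\frac1{md(d-1)}\sum_{i=1}^m\sum_{t\ne t'}\widehat Z_{it}\widehat Z_{it'}\,z_{it\ell}\,z_{it'\ell},\qquad \ell\in T\cup\{0\}.$$

The moment condition is $\mathrm E[U_\ell-U_0\tanh w_\ell]=0$. We clip $U_\ell/U_0$ to the range of possible values of $\tanh w_\ell$, solve for $2w_\ell=\gamma(2s\theta_\ell)$, and invert.

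**Lemma 2.** *For $C_0d\le N\le d^p$, the cluster estimator has risk at most $Cd/N$.*

*Proof.* Let $f_{i\ell}$ be the average of $Z_i(sz)z_\ell$ over $z\in\{\pm1\}^T$. By Lemma 1 and (4), $(f_{i\ell})_i\sim\mathrm N(0,\lambda_\ell M)$, where

$$\lambda_0=\prod_{j\in T}\frac{1+e^{-2w_j}}2\asymp1,\qquad \lambda_\ell=\lambda_0\tanh w_\ell\asymp\frac1d\quad(\ell\in T).$$

Given $\mathbb Y$, the mean of $U_\ell$ is $m^{-1}\sum_if_{i\ell}^2$. This has expectation $\lambda_\ell$ and variance $2\lambda_\ell^2\,\mathrm{tr}(M^2)/m^2\le C\lambda_\ell^2/m$.

Given $\mathbb Y$, $U_\ell$ is also an average of $m$ independent U-statistics. Put $\nu_i=\mathrm E[\widehat Z_{i1}^2\mid\mathbb Y]$. By Hoeffding's variance formula, the $i$th of them has variance at most $4f_{i\ell}^2\nu_i/d+2\nu_i^2/(d(d-1))$. Since $\mathrm E\nu_i^2\le C$ and $\mathrm Ef_{i\ell}^4=3\lambda_\ell^2$, this bound has expectation at most $C(\lambda_\ell/d+d^{-2})\le C\lambda_\ell^2$.

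Therefore $\mathrm E(U_\ell/\lambda_\ell-1)^2\le C/m$ for every $\ell\in T\cup\{0\}$. The event $U_0<\lambda_0/2$ has probability at most $C/m$. Outside it, the relative error of $U_\ell/U_0$ is at most twice the sum of the relative errors of $U_\ell$ and $U_0$. By (2), the risk is at most $C/m\le Cd/N$. □

### 3.3 Peak Estimator

We now write $Z_i(z,v)$ for the value of $Z_i$ when $B_0$ is set to $sz$, with $z\in\{\pm1\}^b$, and $T$ is set to $v$.

The first batch searches the slice $v=0$. For each copy, compute

$$o_{it}=\tfrac12\big(\widehat Z_i(H_t,0)-\widehat Z_i(-H_t,0)\big)\quad(t\le b),\qquad \widehat a_i=\frac1bH^\top o_i,\qquad z_i=\mathrm{sign}(\widehat a_i).$$

The next lemma shows that the selected centers $z_i$ lie, on average, of order $\sqrt d$ standard deviations above the mean.

**Lemma 3.** *If $\delta$ is a sufficiently small constant, then $S^*=\sum_{i=1}^mZ_i(z_i,0)$ satisfies*
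$$\Pr\{S^*<c\,m\sqrt d\}\le \frac C{md}.$$

*Proof.* Until $\delta$ is fixed at the end of the proof, constants do not depend on it. Split the power series of (4) in $\sum_jw_jz_jz'_j$ into its linear term, its remaining odd terms, and its even terms. Each part is a covariance function, so we may represent the slice as a sum of three independent Gaussian families,

$$Z_i(z,0)=a_i^\top z+Z_i^{\rm od}(z)+Z_i^{\rm ev}(z),$$

where $Z_i^{\rm od}$ is odd and $Z_i^{\rm ev}$ is even in $z$. The array $a=(a_{ij})$ has covariance $M\otimes e^{-\bar w}\mathrm{diag}(w)$, and $\mathrm{Var}\,Z_i^{\rm od}(z)\le\bar w^3$. By (3), for any deterministic $z_1,\dots,z_m$,

$$\mathrm{Var}\sum_iZ_i^{\rm od}(z_i)\le C\delta^3m,\qquad \mathrm{Var}\sum_iZ_i^{\rm ev}(z_i)\le Cm. \tag{5}$$

The even part cancels in $o_i$. Thus $o_i=Ha_i+\Delta_i$, where $\Delta_{it}$ is $Z_i^{\rm od}(H_t)$ plus measurement error. The covariance of $(Z_i^{\rm od}(H_t))_{i,t}$ is

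$$M\otimes e^{-\bar w}\sum_{n\ge3,\ n\ \rm odd}\frac{\bar w^n}{n!}G^{\circ n}.$$

With the choice of $r$, this gives $\|\mathrm{Cov}(\Delta)\|\le C\delta^3$. Let $\zeta$ be the standard normal vector, of dimension at most $mb$, obtained by whitening $\Delta$.

The sum $\|a\|_1=\sum_{i,j}|a_{ij}|$ has mean at least $2c_1m\sqrt{\delta d}$ for a constant $c_1>0$. By the Gaussian Poincaré inequality, its variance is at most $mb\|\mathrm{Cov}(a)\|\le C\delta m$. Chebyshev's inequality then shows that, with probability at least $1-C/(md)$,

$$\|a\|_1\ge c_1m\sqrt{\delta d}\qquad\text{and}\qquad\|\zeta\|^2\le2mb. \tag{6}$$

Condition on $(a,\zeta)$, which determines the $z_i$, and suppose that (6) holds. Since $a_{ij}z_{ij}\ge|a_{ij}|-2|\widehat a_{ij}-a_{ij}|$ and $\|\widehat a-a\|_1\le\sqrt m\,\|\Delta\|$,

$$\sum_ia_i^\top z_i\ge c_1m\sqrt{\delta d}-C\delta^{3/2}m\sqrt d .$$

The conditional mean of $\sum_iZ_i^{\rm od}(z_i)$ is the inner product of $\zeta$ with a vector whose squared norm is at most the first variance in (5). Its absolute value is therefore at most $C\delta^{3/2}m\sqrt d$. The even part has conditional mean zero. Hence

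$$\mathrm E[S^*\mid a,\zeta]\ge(c_1-C\delta)\,m\sqrt{\delta d},\qquad \mathrm{Var}(S^*\mid a,\zeta)\le Cm .$$

Fix $\delta$ so that $C\delta\le c_1/2$, and apply Chebyshev's inequality once more. □

The second batch places a stencil at each center. For a displacement $v$ of the coordinates in $T$, put

$$S(v)=\frac12\sum_{i=1}^m\big(\widehat Z_i(z_i,v)+\widehat Z_i(z_i,-v)\big),\qquad \rho(v)=\prod_{\ell\in T}\kappa(\theta_\ell v_\ell).$$

The moment condition is that $S(v)-\rho(v)S^*$ has mean zero given the slice $v=0$ and the first batch. When $h=1$, the estimator simply solves

$$\kappa(\widehat\theta_\ell)=S(\mathbf e_\ell)/S(0),$$

with clipping, where $\mathbf e_\ell$ is the $\ell$th standard basis vector.

For small $h$, a move in one coordinate may be lost in the noise, so we move several coordinates together, as in a weighing design (Hotelling 1944). Let $q$ be the largest power of two not exceeding $\max\{1,\sigma/(3Ah^2)\}$. Then $q\le|T|$, $qh^2\le1$ and $\sigma\le Cqh^2$, and $q=1$ when $h=1$.

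Cover $T$ by $\lceil|T|/q\rceil$ groups of $q$ coordinates. Within a group, index the columns of a $q\times q$ Hadamard matrix $H'$ by its coordinates. Let $v_t^\pm$ equal $h$ where $H'_{t\ell}=\pm1$ and zero elsewhere. Then

$$L_t:=\log\frac{\rho(v_t^-)}{\rho(v_t^+)}=\sum_\ell H'_{t\ell}\,\gamma(\theta_\ell h),\qquad \rho(v_t^\pm)\ge\rho_0:=e^{-q\gamma(Ah)}\ge c .$$

Let $\widehat L_t$ be the logarithm of $S(v_t^-)/S(v_t^+)$ after this ratio is clipped to $[\rho_0,1/\rho_0]$. The peak estimator inverts $\widehat\gamma_\ell=q^{-1}\sum_tH'_{t\ell}\widehat L_t$. A coordinate that lies in two groups uses the first.

**Lemma 4.** *For $C_0d\le N\le d^p$, the peak estimator has risk at most $C\max\{1,\sigma/h^2\}/N$.*

*Proof.* Fix $v$ and define the residual field

$$D_i(z)=\tfrac12\big(Z_i(z,v)+Z_i(z,-v)\big)-\rho(v)Z_i(z,0).$$

By Lemma 1, $D_i(z)$ is uncorrelated with every $Z_{i'}(z',0)$. The residual fields are therefore independent of the slice $v=0$ and of the selected centers. By (1), their covariance is

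$$\mathrm{Cov}\big(D_i(z),D_{i'}(z')\big)=M_{ii'}\,k_{B_0}(z,z')\,\mathrm{Var}\cos(\omega^\top v).$$

For $v=v_t^\pm$, the last factor is at most $Cq^2h^4$. This is trivial if $h=1$. For smooth $\kappa$ it follows from $\mathrm{Var}\cos(\omega^\top v)\le\mathrm E(\omega^\top v)^4/4$. Conditioning on the centers, applying (3), and adding the measurement errors gives

$$\mathrm E\big(S(v_t^\pm)-\rho(v_t^\pm)S^*\big)^2\le Cm(q^2h^4+\sigma^2)\le Cmq^2h^4. \tag{7}$$

On the event $\mathcal G=\{S^*\ge cm\sqrt d\}$ of Lemma 3,

$$|\widehat L_t-L_t|\le\frac C{m\sqrt d}\sum_\pm\big|S(v_t^\pm)-\rho(v_t^\pm)S^*\big|.$$

Indeed, if both deviations are at most $\rho_0S^*/2$, this follows from the mean value theorem. Otherwise the right side is at least a constant, and the clipping bounds the left side.

By (7), $\mathrm E[(\widehat L_t-L_t)^2\mathbf 1_{\mathcal G}]\le Cq^2h^4/(md)$. Orthogonality of $H'$ gives, within each group,

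$$\frac1q\sum_\ell\mathrm E\Big[\big(\widehat\gamma_\ell-\gamma(\theta_\ell h)\big)^2\mathbf 1_{\mathcal G}\Big]=\frac1{q^2}\sum_t\mathrm E\big[(\widehat L_t-L_t)^2\mathbf 1_{\mathcal G}\big]\le\frac{Cqh^4}{md}.$$

In both of our settings $\gamma(h)\asymp h^2$. By (2) and Lemma 3, the risk is at most $Cq/(md)+C\Pr(\mathcal G^c)\le Cq/N$. □

Neither estimator evaluates a likelihood. Each takes $O(Nd)$ arithmetic operations and $d$ scalar inversions.

## 4 OPTIMALITY OF THE CLUSTER AND PEAK ESTIMATORS

For lower bounds we may assume that $\beta=0$ and $\tau=1$ are known and that exactly $N$ runs are made. Let $\sigma>0$, and let $I_\ell$ be the Fisher information of the outputs about $\eta_\ell=\log\theta_\ell$.

Give the $\eta_\ell$ independent priors with density $\cos^2\!\big(\pi\eta/(2\log A)\big)/\log A$ on $[-\log A,\log A]$. The van Trees inequality (Gill and Levit 1995) states that every estimator satisfies $\mathrm E(\widehat\eta_\ell-\eta_\ell)^2\ge(J+\mathrm EI_\ell)^{-1}$, where $J=\pi^2/\log^2A$. By Jensen's inequality, the risk of any procedure is at least

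$$\Big(J+\frac1d\,\mathrm E\sum_{\ell=1}^dI_\ell\Big)^{-1}. \tag{8}$$

The same holds if $I_\ell$ is computed conditionally on a variable independent of $\theta$. In particular, we may condition on any randomization of the design.

For points $x_1,\dots,x_N$, let $K$ be their correlation matrix. Put $\Sigma=K+\sigma^2I$ and $\phi=(e^{\mathrm i\omega^\top x_t})_{t\le N}$, so that $\|\phi\|^2=N$. Let $K'_\ell$ and $K''_\ell$ be the first two derivatives of $K$ in $\eta_\ell$. Differentiating the normal density of $\theta_\ell\xi_\ell$ in (1) gives

$$K=\mathrm E[\phi\phi^*],\qquad K'_\ell=\mathrm E\big[(\xi_\ell^2-1)\phi\phi^*\big],\qquad K''_\ell=\mathrm E\big[(\xi_\ell^4-4\xi_\ell^2+1)\phi\phi^*\big]. \tag{9}$$

Write $\Lambda=\log(1+N/\sigma^2)$. The following bound does not involve $d$, the length scales, or the geometry of the design.

**Theorem 1** Under Assumption 1, for every $d$, every $\sigma>0$ and every fixed design of $N$ points in $\mathbb R^d$,
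$$\sum_{\ell=1}^dI_\ell\le32\,N\Lambda(1+\Lambda).$$

*Proof.* Define the positive definite random matrix

$$P=\Sigma^{-1/2}\big(\mathrm E[\phi\phi^*\mid\xi]+\sigma^2I\big)\Sigma^{-1/2},$$

and put $P_\ell=\mathrm E[P\mid\xi_\ell]$. Then $\mathrm EP=I$ and $P\preceq e^\Lambda I$. By (9) and the formula for Gaussian Fisher information,

$$I_\ell=\tfrac12\mathrm{tr}(X_\ell^2),\qquad X_\ell=\Sigma^{-1/2}K'_\ell\Sigma^{-1/2}=\mathrm E\big[(\xi_\ell^2-1)P_\ell\big].$$

We first show that the entropies $\mathcal H_\ell=\mathrm E\,\mathrm{tr}(P_\ell\log P_\ell)$ satisfy

$$\sum_\ell\mathcal H_\ell\le\mathrm E\,\mathrm{tr}(P\log P)\le N\Lambda. \tag{10}$$

We use the theorem that the quantum relative entropy $\mathrm{KL}(X\|X')=\mathrm{tr}\,X(\log X-\log X')$ is jointly convex on pairs of positive definite matrices (Lindblad 1974). Let $P_{(\ell)}=\mathrm E[P\mid\xi_1,\dots,\xi_\ell]$, so that $P_{(0)}=I$ and $P_{(d)}=P$. The martingale property gives

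$$\mathrm E\,\mathrm{tr}(P_{(\ell)}\log P_{(\ell)})-\mathrm E\,\mathrm{tr}(P_{(\ell-1)}\log P_{(\ell-1)})=\mathrm E\,\mathrm{KL}(P_{(\ell)}\|P_{(\ell-1)}).$$

Given $\xi_\ell$ alone, the two arguments on the right have conditional means $P_\ell$ and $I$, because the coordinates of $\xi$ are independent. By joint convexity, the right side is at least $\mathrm E\,\mathrm{KL}(P_\ell\|I)=\mathcal H_\ell$. Summing over $\ell$ proves the first inequality in (10). The second follows from $P\preceq e^\Lambda I$ and $\mathrm E\,\mathrm{tr}P=N$.

Next we compare $I_\ell$ with $\mathcal H_\ell$. Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $X_\ell$, with eigenvalues $\alpha_1,\dots,\alpha_N$. The variable $f_j=u_j^*P_\ell u_j$ satisfies

$$0<f_j\le e^\Lambda,\qquad \mathrm Ef_j=1,\qquad \mathrm E\big[(\xi_\ell^2-1)f_j\big]=\alpha_j .$$

Thus $\mathcal E_j=\mathrm E[f_j\log f_j]$ lies in $[0,\Lambda]$. Applying Jensen's inequality to the spectral decomposition of $P_\ell$ gives $\sum_j\mathcal E_j\le\mathcal H_\ell$.

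For $|t|\le1/4$, the variational inequality for entropy gives

$$t\alpha_j\le\mathcal E_j+\log\mathrm Ee^{t(\xi_\ell^2-1)}\le\mathcal E_j+2t^2 .$$

Take $t=\alpha_j/4$ if $|\alpha_j|\le1$, and $t=\mathrm{sign}(\alpha_j)/4$ otherwise. This yields $\min\{\alpha_j^2,|\alpha_j|\}\le8\mathcal E_j$. Since $\mathcal E_j\le\Lambda$, we obtain $\alpha_j^2\le64(1+\Lambda)\mathcal E_j$. Hence $I_\ell\le32(1+\Lambda)\mathcal H_\ell$, and (10) completes the proof. □

For an adaptive design, $\Sigma$ depends on the outputs and the trace formula for $I_\ell$ fails. The next lemma bounds how large the information can become.

**Lemma 5.** *For $\sigma>0$, every adaptive design of $N$ runs in $\mathbb R^d$ satisfies $\sum_\ell I_\ell\le2N(25d+128\Lambda^2)$.*

*Proof.* Put $W=\sum_\ell(1+\xi_\ell^4)$ and $Q=25d+128\Lambda^2$. The norm $\|\xi\|_4$ is 1-Lipschitz and has mean at most $(3d)^{1/4}$. Gaussian concentration gives

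$$\Pr\{W>Q\}\le\Pr\big\{\|\xi\|_4>(3d)^{1/4}+2\sqrt\Lambda\big\}\le e^{-2\Lambda}.$$

Since $(\mathrm EW^2)^{1/2}\le11d$, the Cauchy–Schwarz inequality gives $\mathrm E[W\mathbf 1\{W>Q\}]\le Q\sigma^2/N$. Thus, for every set of $N$ points,

$$\Gamma:=\mathrm E[W\phi\phi^*]\preceq QK+Q\sigma^2I=Q\Sigma. \tag{11}$$

Both $(\xi_\ell^2-1)^2$ and $|\xi_\ell^4-4\xi_\ell^2+1|$ are at most $1+\xi_\ell^4$. By (9), $-\Gamma\preceq\sum_\ell K''_\ell\preceq\Gamma$, and for real vectors $u$ and $v$,

$$(u^\top K'_\ell v)^2\le u^\top\Sigma u\cdot\mathrm E\big[(1+\xi_\ell^4)|\phi^*v|^2\big].$$

Taking $u=\Sigma^{-1}K'_\ell v$ and summing over $\ell$ gives $\sum_\ell K'_\ell\Sigma^{-1}K'_\ell\preceq\Gamma$.

Under an adaptive design, each output given the past has the usual kriging distribution. The likelihood of the output vector $y$ is therefore the $\mathrm N(0,\Sigma)$ density, with $\Sigma$ evaluated at the selected points. Moreover, $y^\top\Sigma^{-1}y$ is the sum of the squared standardized prediction errors, so its mean is $N$.

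Uniformly over designs, $\sigma^2I\preceq\Sigma\preceq(N+\sigma^2)I$ and the derivatives in (9) are bounded. We may therefore differentiate under the integral sign, and $I_\ell$ is the mean of the negative second derivative of the log-likelihood. With $v=\Sigma^{-1}y$, this quantity is

$$v^\top K'_\ell\Sigma^{-1}K'_\ell v-\tfrac12v^\top K''_\ell v+\tfrac12\mathrm{tr}(\Sigma^{-1}K''_\ell)-\tfrac12\mathrm{tr}\big((\Sigma^{-1}K'_\ell)^2\big).$$

The last trace is nonnegative. By (11), the sum over $\ell$ is at most $\frac32Q\,y^\top\Sigma^{-1}y+\frac12QN$, whose mean is $2QN$. □

We can now state the main result.

**Theorem 2** Suppose Assumption 1 holds, $h=1$, $d^{-p}\le\sigma\le A$, and $d$ is sufficiently large. For $C_0d\le N\le d^p$,

$$\frac cN\le R_{\rm ad}(N)\le\frac CN,\qquad\qquad \frac{c\,d}{N\log^2d}\le R_{\rm fix}(N)\le\frac{C\,d}N .$$

The adaptive rate is attained with two batches. Both upper bounds hold for all $0\le\sigma\le A$.

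*Proof.* The upper bounds are Lemmas 4 and 2. Under the stated conditions, $\Lambda\le C\log d$. Inserting Lemma 5 and Theorem 1 into (8) gives the lower bounds. □

In particular, risk $1/d$ requires $O(d)$ adaptive runs but at least $cd^2/\log^2d$ runs of a fixed design. Theorem 1 and Lemma 5 do not use the mutual independence of the $V_\ell$. Taking $V_1=\dots=V_d$ shows that both lower bounds also hold for radial kernels, such as the Matérn kernel of the scaled Euclidean distance.

For $\sigma\ge d^{-p}$, the condition $N\ge C_0d$ can be weakened by at most a logarithmic factor. To see this, note that $Y_t^2\le(1+\sigma^2)\,y^\top\Sigma^{-1}y$, so $\mathrm EY_t^2\le N(1+\sigma^2)$. Given $\theta$ and the past, $Y_t$ is normal with variance at least $\sigma^2$. The mutual information between $\theta$ and the outputs is therefore at most $\frac N2\log(N+N/\sigma^2)$. Under a uniform prior on $\eta$, the Gaussian maximum entropy bound gives

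$$R_{\rm ad}(N)\ge c\exp\Big(-\frac Nd\log(N+N/\sigma^2)\Big),$$

which is bounded away from zero when $N\le d/\log d$.

## 5 PERFORMANCE UNDER LONG LENGTH SCALES

Hvarfner et al. (2024) and Xu et al. (2025) recommend length scales of order $\sqrt d$ times the width of the box, which corresponds to $h=d^{-1/2}$. The search in Lemma 3 still reaches extreme values in this setting. However, the response decays only slightly across the box in any one coordinate, and noise can hide this decay.

**Theorem 3** Suppose Assumption 1 holds, $\kappa$ is smooth, $d^{-1/2}\le h\le1$, $d^{-p}\le\sigma\le A$, and $d$ is sufficiently large. For $C_0d\le N\le d^p$, the bounds on $R_{\rm fix}(N)$ in Theorem 2 remain valid, and

$$\frac cN\max\Big\{1,\frac{\sigma^2}{h^2\log(edh^2)}\Big\}\le R_{\rm ad}(N)\le\frac CN\max\Big\{1,\frac\sigma{h^2}\Big\}.$$

*Proof.* Lemmas 2, 4 and 5 and Theorem 1 give everything except the second term in the lower bound.

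Let $F$ be the GP on $\mathbb R^d$ with all length scales equal to one, independent of $\theta$, and realize $\mathbb Y(x)=F(\theta\circ x)$. For unit vectors $v$, put $X(u,v)=v^\top\nabla F(u)$. By (1) and smoothness, $\mathrm{Var}\,X(u,v)\le C$ and

$$\mathrm E\big(X(u,v)-X(u',v')\big)^2\le2\mathrm E\big(\omega^\top(v-v')\big)^2+2\mathrm E\big[(\omega^\top v')^2(\omega^\top(u-u'))^2\big]\le C\big(\|v-v'\|^2+\|u-u'\|^2\big).$$

In particular, $F$ has a continuously differentiable version. By the Sudakov–Fernique inequality, the supremum of $\|\nabla F\|$ over any unit ball has mean at most $C\sqrt d$. By the Borell–TIS inequality, it has sub-Gaussian fluctuations of constant order (see Adler and Taylor 2007 for both).

Every point $\theta\circ x$ lies in the ball of radius $Ah\sqrt d$, which is covered by $(1+2Ah\sqrt d)^d$ unit balls. A union bound shows that the supremum $G^*$ of $\|\nabla F\|^2$ over this ball satisfies $\mathrm EG^*\le Cd\log(edh^2)$.

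Now reveal $F$ to the procedure. The outputs then follow a regression model with means $F(\theta\circ x_t)$ and variance $\sigma^2$. For any adaptive design,

$$\sum_\ell I_\ell=\frac1{\sigma^2}\sum_{t,\ell}\mathrm E\Big[\big(\theta_\ell x_{t\ell}\,\partial_\ell F(\theta\circ x_t)\big)^2\,\Big|\,F,\theta\Big]\le\frac{NA^2h^2G^*}{\sigma^2}.$$

By (8), the risk is at least $\big(J+CNh^2\sigma^{-2}\log(edh^2)\big)^{-1}$. Since $Nh^2\ge1$ and $\sigma\le A$, the term $J$ can be absorbed into the constant. □

Theorem 3 determines the adaptive rate in two regimes. If $d^{-p}\le\sigma\le h^2$, the rate is $1/N$, so the full gain persists for nearly deterministic simulations. If $\sigma$ is of constant order, the rate is $1/(Nh^2)$ up to the factor $\log(edh^2)$, and the gain over fixed designs is $dh^2$ up to logarithms. At $h=d^{-1/2}$ and constant $\sigma$, both minimax risks are exactly of order $d/N$, and the cluster estimator is rate-optimal among all adaptive procedures.

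## 6 CONCLUSION

We compared fixed and adaptive designs for estimating the length scales of a GP with product correlation at polynomial budgets. When the length scales are comparable to the width of the box and the noise level is between an inverse power of $d$ and a constant, one search step removes a factor of nearly $d$ from the minimax risk. Further adaptation improves only the constant.

The results assume that the GP model is correct, including at responses far from its mean. They are asymptotic in $d$, and the constants have not been optimized. Questions left open include the logarithmic factors, the exact dependence on $\sigma$ when $h^2\ll\sigma\ll1$, lower bounds at exactly zero noise, and matching upper bounds for radial kernels that are not products.
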